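# A Sandpile Group Action on the Forests of Signed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The forest matrix $Q=(I+L)^{-1}$ of a signed digraph is an average over generalized spanning converging forests, in which every negative cycle doubles the weight. We show that these forests, counted with multiplicity, carry a simply transitive action of the sandpile group $\mathbb Z^n/\mathbb Z^n(I+L)$. This extends the rotor-router theorem to signed digraphs. It holds more generally for every nonsingular, row diagonally dominant integer matrix with positive diagonal. The action depends on an ordering of the nodes and edges, and is carried out by a deterministic loop-erased walk.

For the matrix $I+L$ of a signed digraph with $n$ nodes, $m$ edges and maximum out-degree $\Delta\ge1$, each generator acts in $O(n+m)$ time. In the same setting, $n$ uniform random reals can be turned into an exact sample of the weighted forest distribution with $O(\Delta(n+m))$ operations in the worst case. We also prove a tiling theorem for determinant expansions whose terms do not differ in sign. It gives an explicit bijection between the perfect matchings of any planar bipartite graph that has one and the cokernel of its Kasteleyn matrix.

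## 1. Introduction

The entries of the forest matrix $Q=(I+L)^{-1}$ measure centrality, proximity and influence in networks. On unsigned digraphs, they are linked to spanning converging forests in three ways. The determinant of $I+L$ counts the forests (Chebotarev & Shamis, 1997). Loop-erased random walks sample them (Wilson, 1996). Finally, the sandpile group, which is the integer cokernel of $I+L$, acts simply transitively on them by rotor-routing (Holroyd et al., 2008). The third statement explains the count, and it reduces sampling a forest to sampling an element of an abelian group.

Sun & Zhang (2026) study the forest matrix of a signed digraph. Here a forest $\phi$ may contain negative cycles, and it has weight $2^{n^-(\phi)}$ if it contains $n^-(\phi)$ of them. Their algorithm GSCF erases positive cycles and keeps negative ones. Its output is uniform, so the weights must be restored by importance sampling. Their bound on the sample size therefore has a factor $(\alpha/\beta)^2$, where $\alpha$ is the largest weight and $\beta$ is the mean weight. This factor can be exponential in $n$.

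We ask what the weight $2^{n^-(\phi)}$ counts, and whether the group action survives on signed digraphs. The difficulty is that a chip crossing a negative edge becomes an antichip, which turns rotors backwards. A chip on a negative cycle can then undo its own moves forever, so the usual monotonicity arguments fail. We resolve this by allowing the rotors of a negative cycle to stop halfway through a step. A cycle is either half-turned or not, and this is the factor two.

Our contributions are as follows.

(i) We give an explicit bijection between the sandpile group of a signed digraph and its generalized forests with a marked subset of cycles (Theorem 4.2). The only assumption is that the underlying matrix is nonsingular.

(ii) We realize the resulting action by a deterministic version of GSCF. Rotors can turn both ways, but we prove that the erasures in one run never reverse a rotor. For $I+L$, a generator therefore acts in $O(n+m)$ time (Theorem 5.3).

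(iii) For $I+L$, we invert the bijection efficiently. This gives an exact sampler whose worst-case number of operations is linear for bounded out-degree (Theorem 6.1 and Corollary 6.2). We also show that the forest formula for a row of $Q$ holds on each single orbit, when the node of that row is ordered first (Theorem 6.3).

(iv) We prove that a row-by-row expansion of a nonzero determinant into terms of one sign gives a periodic tiling of space (Theorem 7.1). One consequence is a simply transitive action of the Kasteleyn cokernel on the perfect matchings of any planar bipartite graph that has one (Corollary 7.2).

## 2. Related Work

Determinant formulas with cycle weights go back to Chaiken (1982), Zaslavsky (1982) and Forman (1993). The weight two also appears when arborescences of double covers are counted (Chepuri et al., 2022; Ju et al., 2026). Kassel & Kenyon (2017) extended Wilson's algorithm to oriented cycles of weight at most one, and GSCF corresponds to the weights zero and one. The same restriction is the weak inconsistency condition of Fanuel & Bardenet (2024) and Jaquard et al. (2024).

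Rotor-routing was introduced by Priezzhev et al. (1996). The closest result to ours is the group action for unsigned digraphs in Holroyd et al. (2008). Giacaglia et al. (2012) use antiparticles that turn rotors backwards on unsigned graphs. Holroyd & Propp (2010) prove discrepancy bounds for rotor walks, and the error estimate in Theorem 6.3 follows their pattern. Baker & Shokrieh (2013) sample spanning trees by choosing a random group element. Critical groups of undirected signed graphs are studied by Reiner & Tseng (2014) and Cho et al. (2023). Our algorithm in Section 6.1 is modeled on the two phases of Irving's (1985) stable roommates algorithm, with half-turned cycles in the role of the odd parties of Tan (1991).

An et al. (2014) and Backman et al. (2019) relate spanning trees to sandpile groups through tilings. McDonough (2021) allows bases with multiplicities. These constructions concern symmetric Laplacians. They cover undirected signed graphs with a sink, but not general digraphs. Doolittle & McDonough (2023) obtain signed tilings from the two-block Laplace expansion. Theorem 7.1 allows any splitting of the rows, provided that the terms have one sign.

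Kuperberg (2002) raised the question of a bijective relation between Kasteleyn cokernels and perfect matchings. Taylor (2018) constructed an action for the graphs that arise from Temperley's bijection. Corollary 7.2 also has close relatives in topology. The generators of a strong Heegaard diagram correspond to Spin$^c$ structures (Greene & Levine, 2016), and the corollary can alternatively be approached through the free differential calculus of Fox (1954). We have not seen it stated for matchings.

## 3. Preliminaries

Let $\mathcal G=(V,E,w)$ be a signed digraph with $V=\{1,\dots,n\}$, with $m$ edges, and with signs $w_e\in\{\pm1\}$. Parallel edges and self-loops are allowed. The sign of a path or cycle is the product of the signs of its edges. Let $d_v$ be the out-degree of $v$, and let $\Delta=\max\{1,d_1,\dots,d_n\}$. The Laplacian is $L=D-A$, where $D=\operatorname{diag}(d_v)$ and $A_{vu}$ is the sum of the signs of the edges from $v$ to $u$. All vectors are row vectors, and $\mathbf e_v$ is a standard basis vector.

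Fix integers $\rho_v\ge0$, and assume that
$$M=\operatorname{diag}(\rho_v)+L$$
is nonsingular. Every nonsingular integer matrix with $M_{vv}\ge\sum_{u\ne v}|M_{vu}|$ for all $v$ has this form. The *sandpile group* is $\mathcal K=\mathbb Z^n/\mathbb Z^nM$. It has order $|\det M|$, and we write $[c]$ for the class of $c\in\mathbb Z^n$.

In the *standard case*, all $\rho_v$ equal one. Then $M=I+L$, and $M$ is automatically nonsingular because
$$\|zM\|_1\ge\|z(I+D)\|_1-\|zA\|_1\ge\|z\|_1. \tag{1}$$

Node $v$ has $p_v=\rho_v+d_v\ge1$ *slots*, numbered $0,\dots,p_v-1$. The first $\rho_v$ are *root slots*. The others carry the edges leaving $v$, in any fixed order. Define
$$b_{v,k}=\begin{cases}\mathbf e_v&\text{if slot $k$ is a root slot},\\ \mathbf e_v-w_e\mathbf e_u&\text{if slot $k$ carries } e=(v,u).\end{cases}$$
Row $v$ of $M$ is $M_v=\sum_kb_{v,k}$.

A *selection* $\phi$ chooses one slot $\phi(v)$ at every node. Let $B_\phi$ be the matrix with rows $b_{v,\phi(v)}$. A selection is a *generalized spanning converging forest*, or simply a *forest*, if all cycles formed by its edges are negative. Its roots are the nodes that choose a root slot. Let $\mathcal F$ be the set of forests, and let $n^-(\phi)$ be the number of cycles of $\phi$. The following count is known.

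**Lemma 3.1.** *We have $\det B_\phi=2^{n^-(\phi)}$ for $\phi\in\mathcal F$, and $\det B_\phi=0$ for every other selection. Hence $\det M=\sum_{\phi\in\mathcal F}2^{n^-(\phi)}$.*

## 4. Forest Group Theorem on Signed Graphs

### 4.1 Rotor States and Marked Forests

Repeat the slots of $v$ with period $p_v$, and identify slot $k\in\mathbb Z$ with the interval $[k,k+1]$. The *rotor* of $v$ is a point $x_v$ on this line. For $x\in\mathbb R^n$, define
$$\Phi(x)=\sum_{v\in V}\int_0^{x_v}b_{v,\lfloor t\rfloor}\,dt .$$
Adding $p_v$ to $x_v$ adds $M_v$ to $\Phi(x)$. Therefore
$$\Phi(x)=x\Lambda+R(x),\qquad \Lambda=\operatorname{diag}(p_v)^{-1}M, \tag{2}$$
where $R$ is continuous and periodic in every coordinate, and so is bounded. We write $x\equiv y$ if $x_v-y_v\in p_v\mathbb Z$ for all $v$.

A *state* is a vector $x\in(\frac12\mathbb Z)^n$ in which the slots containing non-integer rotors carry edges that form node-disjoint negative cycles. We call these cycles *half-turned* and denote their set by $H(x)$.

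**Lemma 4.1.** *If $x$ is a state, then $\Phi(x)\in\mathbb Z^n$.*

A *marked forest* is a pair $(\phi,H)$, where $\phi\in\mathcal F$ and $H$ is a subset of the cycles of $\phi$. Let $\mathcal F^*$ be the set of marked forests. Each forest $\phi$ has $2^{n^-(\phi)}$ markings.

We associate a state with $(\phi,H)$. If $v$ lies on a marked cycle, set $\eta_v=0$. Otherwise, let $i$ be the smallest node from which $v$ can be reached in $\phi$, possibly $v$ itself. Let $\eta_v$ be the sign of the simple path from $i$ to $v$, where the empty path is positive. Define
$$x(\phi,H)_v=\phi(v)+\frac{1+\eta_v}{2},\qquad c(\phi,H)=\Phi\big(x(\phi,H)\big). \tag{3}$$

### 4.2 Signed Forest Group Theorem

**Theorem 4.2 (Signed Forest Group Theorem).** *Let $M$ be nonsingular. For every ordering of the nodes and edges, the map*
$$(\phi,H)\longmapsto[c(\phi,H)]$$
*is a bijection from $\mathcal F^*$ to $\mathcal K$. Addition of classes therefore defines a simply transitive action of $\mathcal K$ on the marked forests.*

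For example, take the standard case with two nodes, a positive edge $(1,2)$ and a negative edge $(2,1)$. The rows of $M$ are $(2,-1)$ and $(1,2)$. The map $c\mapsto c_1+2c_2$ identifies $\mathcal K$ with $\mathbb Z/5\mathbb Z$.

| Marked forest | State | Class |
|---|---|---|
| the cycle, unmarked | $(2,2)$ | 0 |
| the edge $(2,1)$ | $(1,2)$ | 1 |
| the edge $(1,2)$ | $(2,1)$ | 2 |
| no edges | $(1,1)$ | 3 |
| the cycle, marked | $(\frac32,\frac32)$ | 4 |

On $k$ disjoint copies of this graph, the ratio $\alpha/\beta$ from the introduction equals $(8/5)^k$.

If all edges are positive, there are no marks and every $\eta_v$ equals one. Each move of a classical rotor-router chip then adds the vector of the slot it uses to $\Phi$. For a chip started at $i$, these vectors sum to $\mathbf e_i$. Thus Theorem 4.2 recovers the action of Holroyd et al. (2008).

## 5. Positive Loop-Erased Rotor Walks

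### 5.1 Computing the Action by a Deterministic Walk

A node $v$ with *charge* $\sigma\in\{\pm1\}$ *points to* the slot containing $x_v+\sigma/4$. An integer rotor thus points forwards or backwards according to its charge. A half-integer rotor always points to the slot that contains it.

The procedure $\mathrm{WALK}(x,i,\sigma,U)$ takes a state $x$, a node $i$, a charge $\sigma$ and a set $U\subseteq V\setminus\{i\}$. It maintains a path of distinct nodes $v_0,\dots,v_k$ with charges $\sigma_0,\dots,\sigma_k$. Initially $k=0$, $v_0=i$ and $\sigma_0=\sigma$. It repeatedly inspects the slot to which $v_k$ points.

(i) If this is a root slot or carries an edge into $U$, stop.

(ii) If it carries an edge $e$ to a node outside both the path and $U$, append that node with charge $w_e\sigma_k$.

(iii) If its edge returns to $v_j$ and closes a negative cycle, stop.

(iv) If its edge returns to $v_j$ and closes a positive cycle, *erase* the cycle. That is, add $\sigma_h$ to $x_{v_h}$ for $j\le h\le k$, and cut the path back to $v_0,\dots,v_j$. The node $v_j$, called the *base* of the cycle, keeps its charge.

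We use this walk in two algorithms, both of which modify $x$.

**ROUTE$(x,i,\sigma)$.** Run $\mathrm{WALK}(x,i,\sigma,\emptyset)$. Then move the rotor of every node $v_h$ on the final path. The move is $\sigma_h/2$ if $v_h$ lies on the final negative cycle, and $\sigma_h$ otherwise.

**READ$(x)$.** Start with $U=\emptyset$. For $i=1,\dots,n$, if $i\notin U$, run $\mathrm{WALK}(x,i,-1,U)$. For every node $v$ on its final path, let $\phi(v)$ be the slot to which $v$ points, reduced modulo $p_v$, and add $v$ to $U$. At the end, return $(\phi,H(x))$.

Thus READ is GSCF with rotors in place of random choices.

**Lemma 5.1.** *Let $x$ be a state.*

*(a) An erasure leaves a state with the same $\Phi(x)$ and $H(x)$.*

*(b) If ROUTE$(x,i,\sigma)$ stops, it leaves a state $x'$ with $\Phi(x')=\Phi(x)+\sigma\mathbf e_i$.*

*(c) If READ$(x)$ stops, it returns a marked forest $(\phi,H)$ and leaves a state $x'\equiv x(\phi,H)$. In particular, $[c(\phi,H)]=[\Phi(x)]$.*

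### 5.2 Running Time Analysis

A node can leave the path and later re-enter it with the opposite charge, so termination is not obvious. The next lemma replaces the monotonicity of unsigned rotor-routing.

**Lemma 5.2 (No reversal).** *During one call of WALK, or one entire run of READ, all erased cycles through a given node move its rotor in the same direction. Consequently, ROUTE and READ always stop.*

**Theorem 5.3.** *For every state $x$, READ$(x)$ returns the unique marked forest of class $[\Phi(x)]$. Hence $\sigma\mathbf e_i$ acts on $(\phi,H)$ by applying ROUTE$(\cdot,i,\sigma)$ and then READ to $x(\phi,H)$. In the standard case, each of the two algorithms inspects at most $n+m$ slots, and this action takes $O(n+m)$ time.*

In particular, all states of one class have the same half-turned cycles. Exactly $|\mathcal F|$ classes contain an integer state. The parameter $\beta=\det M/|\mathcal F|$ of Sun & Zhang (2026) is therefore the reciprocal of the fraction of the group represented by integer rotors.

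## 6. Forest Sampling and the Forest Matrix

Throughout this section, $M=I+L$.

### 6.1 Finding the Forest of a Group Element

The marked forest of class $[c]$ can be found with $\|c\|_1$ calls of ROUTE. We now give an algorithm that handles all of $c$ at once.

For an edge $e$, let $g_e(t)$ be the integral from $0$ to $t$ of the indicator of the slots carrying $e$. Then
$$\Phi(x)_v=x_v-\sum_{e=(u,v)}w_e\,g_e(x_u). \tag{4}$$

The algorithm keeps a window $[x_v^-,x_v^+]$ with integer endpoints at each node. The slots inside it are *live*, and different periodic copies of a slot count separately. A pair $(v,\sigma)$ with $\sigma\in\{\pm1\}$ is an *end*. If the window is nonempty, the *end slot* of $(v,\sigma)$ is the live slot adjacent to $x_v^\sigma$. To *trim* the end is to remove this slot from the window. The *slack* of the end is
$$s(v,\sigma)=\sigma\Big(x_v^\sigma-c_v-\sum_{e=(u,v)}w_e\,g_e\big(x_u^{\sigma w_e}\big)\Big).$$
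If the end slot carries an edge $e=(v,u)$, the *successor* of $(v,\sigma)$ is $(u,\sigma w_e)$.

The algorithm SOLVE$(c)$ has four steps.

(i) Start with $a=0\in\mathbb Z^n$. While some $v$ has $a_vp_v-\sum_{e=(u,v)}a_u<|c_v|$, increase $a_v$ by one. Then set $x_v^\pm=\pm a_vp_v$.

(ii) While some end has positive slack, trim it.

(iii) While there is a nonempty window that has not been set aside, follow successors from one of its ends until a cycle $Z$ of ends appears. If the end slots of $Z$ are distinct, trim all ends of $Z$. Otherwise, set the nodes of $Z$ aside.

(iv) Let $x_v$ be the midpoint of the window of $v$, and return READ$(x)$.

**Theorem 6.1.** *For $M=I+L$ and every $c\in\mathbb Z^n$, SOLVE$(c)$ returns the marked forest of class $[c]$. It can be implemented with $O(n+\Delta(m+\|c\|_1))$ operations.*

A large vector $c$ can first be replaced by $c-\lfloor cQ\rfloor M$. This vector has the same class and has $\ell_1$-norm at most $n+2m$. The whole action is therefore computable in polynomial time.

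### 6.2 Exact Sampling

**Corollary 6.2.** *Let $M=I+L$, and let $y$ be uniform on $[0,1)^n$. The forest returned by SOLVE$(\lfloor yM\rfloor)$ equals $\phi$ with probability exactly*
$$2^{n^-(\phi)}/\det(I+L).$$
*For every $y$, the computation takes $O(\Delta(n+m))$ operations, counting real arithmetic and rounding at unit cost.*

### 6.3 The Forest Matrix Theorem on a Single Orbit

Suppose that the path from $i$ in $\phi$ ends at a root $j$ and has sign $\tau$. Then set $Y_i(\phi)=\tau\mathbf e_j$. If the path enters a cycle, set $Y_i(\phi)=0$. The signed forest matrix theorem of Sun & Zhang (2026) says that row $i$ of $Q$ is the average of $Y_i$ over $\mathcal F^*$. We refine it as follows. Any chosen node can be given the label $1$.

**Theorem 6.3.** *Let $M=I+L$. Start from any marked forest, and let $(\phi_t,H_t)$ be its image under $t\mathbf e_1$. For every $l\ge1$,*
$$\Big\|\frac1l\sum_{t=1}^lY_1(\phi_t)-\mathbf e_1Q\Big\|_1\le\frac{2m}{l}.$$
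*The left side is zero whenever $l$ is a multiple of the order of $[\mathbf e_1]$ in $\mathcal K$.*

Averaging over the orbits recovers the signed forest matrix theorem. The forests of Corollary 6.2 therefore give unbiased estimates of $Q$ without weights. By Hoeffding's inequality, $\lceil2\epsilon^{-2}\log(2/\delta)\rceil$ independent forests estimate a given entry within $\epsilon$ with probability at least $1-\delta$, whatever the value of $\alpha/\beta$.

## 7. Tilings and Perfect Matchings

### 7.1 A Tiling Theorem

The definitions of selections, $B_\phi$ and $\Phi$ make sense for arbitrary vectors $b_{v,k}\in\mathbb R^n$, and (2) remains valid. Regard a selection as an integer vector, and define the parallelepiped
$$T_\phi=\Phi\big(\phi+[0,1]^n\big).$$
Its volume is $|\det B_\phi|$.

**Theorem 7.1.** *Write each row of a nonsingular real matrix $M$ as a sum $M_v=b_{v,0}+\dots+b_{v,p_v-1}$. Suppose that no two of the numbers $\det B_\phi$ have opposite signs. Then the sets*
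$$T_\phi+zM\qquad(\det B_\phi\neq0,\ z\in\mathbb Z^n)$$
*cover $\mathbb R^n$ and have pairwise disjoint interiors.*

By Lemma 3.1, the forests of a signed digraph tile the torus $\mathbb R^n/\mathbb Z^nM$, and the weight of a forest is the volume of its tile. The vectors $c(\phi,H)$ are $2^{n^-(\phi)}$ integer points of that tile. Real edge weights are covered by using the slot vectors $|w_e|\mathbf e_v-w_e\mathbf e_u$.

### 7.2 Kasteleyn Cokernels

Let a simple bipartite graph have $n$ nodes on each side. A *Kasteleyn matrix* is a signing $M$ of its biadjacency matrix in which all nonzero terms of the permutation expansion of $\det M$ have the same sign. Every planar bipartite graph with equal sides has one (Kasteleyn, 1967; see also Kuperberg, 2002). We write a perfect matching as a permutation $\pi$ with $M_{i,\pi(i)}\ne0$ for all $i$.

**Corollary 7.2.** *Let $M$ be a Kasteleyn matrix of a bipartite graph with at least one perfect matching. Then*
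$$\pi\longmapsto\sum_{i=1}^n\Big(\sum_{j<\pi(i)}M_{ij}\mathbf e_j+\min\{M_{i,\pi(i)},0\}\,\mathbf e_{\pi(i)}\Big)$$
*induces a bijection from the perfect matchings to $\mathbb Z^n/\mathbb Z^nM$. Hence this group acts simply transitively on the perfect matchings.*

This includes domino tilings of any tileable finite region of the square grid, as well as plane partitions in a box. The bijection depends on the signing and on the order of the columns. We do not obtain an efficient inverse in this setting.

## 8. Conclusions

The rotor-router theorem extends to signed digraphs once negative cycles are allowed to be half-turned. The group action accounts for the weight $2^{n^-(\phi)}$. For $I+L$, it also gives a linear-time rule for each generator, an exact sampler, and a forest matrix theorem for single orbits. The map $\Phi$ behind the action tiles space whenever a nonzero determinant has a row-by-row expansion without cancellation.

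Two questions remain. One is whether the factor $\Delta$ in Theorem 6.1 can be removed. The other is whether the bijection of Corollary 7.2 can be inverted in polynomial time.

## A. Proofs

### A.1 Proof of Lemma 3.1

Order the strongly connected components of $\phi$ topologically. Then $B_\phi$ is block triangular. A node on no cycle contributes the block $(1)$. A cycle $C$ contributes a block of determinant $1-\operatorname{sign}(C)$, which is $0$ for a positive cycle and $2$ for a negative one. This proves the first claim. Multilinearity in the rows gives $\det M=\sum_\phi\det B_\phi$, which proves the second. ∎

### A.2 Proof of Lemma 4.1

We have
$$\Phi(x)=\Phi(\lfloor x\rfloor)+\frac12\sum_{C\in H(x)}\ \sum_{e=(v,u)\in C}(\mathbf e_v-w_e\mathbf e_u).$$
The first term is an integer vector. Every node of $C$ is the tail of one edge of $C$ and the head of one. Hence every coordinate of the inner sum is $0$ or $2$. ∎

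### A.3 Proof of Lemma 5.1

Throughout WALK, each $v_h$ with $h<k$ points to an edge $(v_h,v_{h+1})$ of sign $\sigma_h\sigma_{h+1}$. Let $b_h$ be the vector of the slot to which $v_h$ points. Then
$$\sigma_hb_h=\sigma_h\mathbf e_{v_h}-\sigma_{h+1}\mathbf e_{v_{h+1}}\qquad(h<k). \tag{5}$$
Suppose that $v_k$ points to an edge $e=(v_k,v_j)$, closing a cycle $C$. Since $w_e\sigma_k=\operatorname{sign}(C)\sigma_j$, summing gives
$$\sum_{h=j}^k\sigma_hb_h=(1-\operatorname{sign}(C))\,\sigma_j\mathbf e_{v_j}. \tag{6}$$

**(a)** A half-integer rotor points along its half-turned cycle. Any cycle closed by the walk through such a node is therefore that half-turned cycle, which is negative. So an erased cycle has only integer rotors, and $H(x)$ is unchanged. Each of these rotors crosses exactly the slot to which it points. The change of $\Phi$ is the sum in (6), which is zero.

**(b)** If the walk stops at a root slot, its path has only integer rotors. The final moves change $\Phi$ by $\sum_{h\le k}\sigma_hb_h$. This equals $\sigma\mathbf e_i$ by (5), since $b_k=\mathbf e_{v_k}$.

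Otherwise the walk closes a negative cycle $C$ at $v_j$. If the path contains a half-integer rotor, then from the first such node onwards it goes once around a half-turned cycle, and that cycle is $C$. So either $C\in H(x)$ and the earlier rotors are integers, or all rotors on the path are integers. The final moves remove $C$ from $H(x)$ in the first case and add it in the second. The result is a state.

Each rotor moves within the slot to which it points. By (5) and (6), the change of $\Phi$ is
$$\sum_{h<j}\sigma_hb_h+\frac12\sum_{h=j}^k\sigma_hb_h=(\sigma\mathbf e_i-\sigma_j\mathbf e_{v_j})+\sigma_j\mathbf e_{v_j}=\sigma\mathbf e_i .$$

**(c)** After stage $i$, the set $U$ consists of the nodes reachable in $\phi$ from $\{1,\dots,i\}$. All nodes of a cycle of $\phi$ therefore enter $U$ at the same stage. That cycle was closed in step (iii) of WALK, so it is negative. Also, $\phi$ contains every cycle of $H(x)$. Thus the output is a marked forest.

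Let $v$ lie on no marked cycle, and suppose that it enters $U$ at stage $i$. Then $i$ is the smallest node from which $v$ is reachable, so the charge of $v$ is $-\eta_v$. Its rotor is an integer and never moves again. Modulo $p_v$, the slot containing $x'_v-\eta_v/4$ is $\phi(v)$. Hence
$$x'_v\equiv\phi(v)+(1+\eta_v)/2\pmod{p_v}.$$
The same congruence holds on marked cycles, where the rotor is at the midpoint of its slot. So $x'\equiv x(\phi,H)$, and part (a) gives the equality of classes. ∎

### A.4 Proof of Lemma 5.2

Say that two erased cycles *conflict at $v$* if both contain $v$ and they give it opposite charges. Suppose that a conflict occurs. Let $C'$ be the first erased cycle that conflicts with an earlier one. Let $C$ be the last cycle erased before $C'$ that conflicts with $C'$.

Let $v$ be a node at which $C$ and $C'$ conflict. No cycle erased between them contains $v$. Indeed, by the choice of $C'$, such a cycle would give $v$ the same charge as $C$ does. It would then conflict with $C'$, contrary to the choice of $C$.

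It follows that $C$ moves the rotor of $v$ from some integer $t$ to $t+\sigma$, and $C'$ moves it from $t+\sigma$ back to $t$. The two cycles use the same slot at $v$, and hence the same edge $e=(v,u)$. On a positive cycle the charge is multiplied by the sign of every edge, including the closing one. So $C$ gives $u$ the charge $w_e\sigma$, and $C'$ gives it the charge $-w_e\sigma$. The cycles thus conflict at $u$ as well. Continuing around $C$, they conflict at every node of $C$.

In particular, they conflict at the base $z$ of $C$, and no cycle erased between them contains $z$. After $C$ is erased, $z$ stays on the path with its charge. It can leave the path only by belonging to another erased cycle, or because the current walk stops. In READ, a stop puts $z$ into $U$, after which it belongs to no erased cycle. Therefore $z$ is still on the path, with the same charge, when $C'$ is erased. This contradicts the conflict at $z$.

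For termination, note that all states reached by erasures have the same value of $\Phi$. By (2) and the invertibility of $\Lambda$, every level set of $\Phi$ is bounded. Each rotor moves by unit steps in one direction, so there are finitely many erasures. Between erasures, the path grows or the current walk stops. Hence both algorithms stop. ∎

### A.5 Proofs of Theorems 4.2 and 5.3

Let $c\in\mathbb Z^n$. Start from the state $0$. For each $i$, apply ROUTE at $i$ a total of $|c_i|$ times, with charge $\operatorname{sign}(c_i)$. By Lemmas 5.1 and 5.2, this produces a state $x$ with $\Phi(x)=c$. Then READ$(x)$ returns a marked forest of class $[c]$.

The map of Theorem 4.2 is therefore surjective. Lemma 3.1 gives $|\mathcal F^*|=\det M=|\mathcal K|$, so the map is bijective. The first two statements of Theorem 5.3 now follow from Lemma 5.1.

In the standard case, node $v$ has at most $d_v$ consecutive edge slots. Erasures cross only edge slots, and by Lemma 5.2 they cross them in one direction. The erased cycles of one run thus have total length at most $\sum_vd_v=m$.

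Every inspection belongs either to a cycle that is later erased or to a final path. The final paths of one run have at most $n$ nodes in total. There are therefore at most $n+m$ inspections. An array of positions on the path allows each inspection and each rotor move to take constant time.

Finally, the signs $\eta_v$ are found in $O(n)$ time by following $\phi$ from $1,\dots,n$ in turn, stopping at nodes already visited. ∎

### A.6 Proof of Theorem 6.1

**Step (i).** Put $f_v=a_vp_v-\sum_{e=(u,v)}a_u$. Increasing $a_v$ adds $1+d_v$ to $f_v$ and subtracts one from $f_u$ for every edge $(v,u)$. Hence $\sum_vf_v=\sum_va_v$ at all times.

We increase $a_v$ only when $f_v\le|c_v|-1$, so $f_v\le|c_v|+d_v$ at all times. The step therefore ends with
$$\sum_va_v\le\|c\|_1+m .$$
With a queue of the nodes that violate the condition, each increase costs $O(\Delta)$. The initial number of live slots is at most $2(1+\Delta)(\|c\|_1+m)$.

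Since $g_e(\pm a_up_u)=\pm a_u$ for every edge $e$ leaving $u$, the initial slacks are $s(v,\sigma)=f_v-\sigma c_v\ge0$.

**Step (ii).** Let $\operatorname{out}(v)$ be the number of live slots at $v$. Let $\operatorname{in}(v)$ be the number of live slots that carry an edge into $v$. The definition of slack gives
$$s(v,+)+s(v,-)=\operatorname{out}(v)-\operatorname{in}(v). \tag{7}$$
Trimming an end subtracts one from its slack. If the removed slot carries an edge, trimming also adds one to the slack of the successor. No other slack changes.

The slacks therefore stay nonnegative in step (ii). By (7), an end with positive slack has a nonempty window, so every required trim is possible. Each trim takes constant time with a queue.

At the end of the step, all slacks are zero, and $\operatorname{out}(v)=\operatorname{in}(v)$ for all $v$. Summing over $v$ shows that no root slot is live. Thus every end with a nonempty window has a successor, whose window is also nonempty.

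**Step (iii).** If the end slots of $Z$ are distinct, they can all be removed. Each end of $Z$ loses one unit of slack and gains one, so all slacks remain zero.

Otherwise, some node $v$ has a single live slot and has both of its ends on $Z$. Call such a node *thin*. Since $\operatorname{in}(v)=1$, the two predecessors of its ends on $Z$ have the same end slot. They are distinct ends, so they are the two ends of a thin node. Going backwards around $Z$, we see that all its nodes are thin.

Their live slots form one directed cycle $C$. It is negative, because following it from $(v,+)$ leads to $(v,-)$. No other live edge enters $C$, since each of its nodes $u$ has $\operatorname{in}(u)=1$. Setting $C$ aside therefore does not affect later searches.

To bound the search time, keep the path of ends between iterations, removing $Z$ from it when $Z$ is found. If $Z$ is set aside, it was the whole path, because no other end has a successor in $Z$.

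Suppose instead that $Z$ is trimmed. An end $(v,\sigma)$ remaining on the path loses its end slot only if this was the sole live slot of $v$ and $(v,-\sigma)\in Z$. In that case $\operatorname{in}(v)$ was one. The unique live slot leading into $v$ was an end slot of $Z$, so the preceding end on the path, if there is one, loses its end slot too.

The affected ends thus form an initial segment of the path, and their windows are now empty. We discard that segment, and the rest is a valid path. When the path is empty, we resume a single scan through the nodes to find a new start.

Every end appended to the path is eventually trimmed, discarded with an empty window, or set aside. The last two events occur at most once per end. The cost of step (iii) is therefore linear in $n$ plus the initial number of live slots.

**Step (iv).** Each window now has length zero, except on disjoint negative cycles, where it has length one. The vector $x$ of midpoints is therefore a state. Each $g_e$ is affine on the window of the tail of $e$, so (4) gives
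$$0=s(v,+)-s(v,-)=2\big(\Phi(x)_v-c_v\big).$$
By Theorem 5.3, READ$(x)$ returns the marked forest of class $[c]$ in $O(n+m)$ time. Adding the costs of the four steps proves the bound. ∎

### A.7 Proof of Corollary 6.2

The vector $yM$ is uniform on a fundamental cell of the lattice $\mathbb Z^nM$. Its image in $\mathbb R^n/\mathbb Z^nM$ is therefore uniform. This torus is the disjoint union of the images of the unit cubes $c+[0,1)^n$, one for each $[c]\in\mathcal K$. Hence $[\lfloor yM\rfloor]$ is uniform on $\mathcal K$.

By Theorems 4.2 and 6.1, the output is uniform on $\mathcal F^*$. Forgetting the marks gives the stated distribution. The vector $\lfloor yM\rfloor$ is computed with $O(n+m)$ operations and has $\ell_1$-norm at most $2n+2m$. Theorem 6.1 then gives the running time. ∎

### A.8 Proof of Theorem 6.3

Let $x^0=x(\phi_0,H_0)$. Obtain $x^t$ from $x^{t-1}$ by ROUTE$(\cdot,1,+1)$ followed by READ, without reducing the rotors modulo their periods. By Lemma 5.1 and Theorem 5.3,
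$$x^t\equiv x(\phi_t,H_t),\qquad\Phi(x^t)=\Phi(x^0)+t\mathbf e_1 .$$

Consider the final path $v_0,\dots,v_k$ of the $t$-th call of ROUTE. After the final moves, node $v_h$ with charge $-\sigma_h$ points to the slot in which it has just moved. The first walk of READ starts at node $1$ with charge $-1$, so it retraces this path without erasures. This path is therefore the path from node $1$ in $\phi_t$.

For a state $x$, define $r(x)_v=\lceil x_v/p_v\rceil$. The root slots of $v$ are the intervals $[jp_v,jp_v+1]$. Thus $r(x)_v$ is unchanged by moves within edge slots, and it changes by $\pm1$ when a root slot is crossed in the direction $\pm1$.

In round $t$, a root slot is crossed only if the final path of ROUTE ends at one. It is then crossed in the direction $\sigma_k$, which is the sign of that path. Hence
$$r(x^t)-r(x^{t-1})=Y_1(\phi_t).$$

Put $\Psi(x)=\Phi(x)-r(x)M$. The last two displays give
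$$l\mathbf e_1-\Big(\sum_{t=1}^lY_1(\phi_t)\Big)M=\Psi(x^l)-\Psi(x^0). \tag{8}$$
The function $\Psi$ takes equal values on congruent states. Every state is congruent to one with $1\le x_v\le p_v$ for all $v$, and $r$ is constant on that box. Since $\|b_{v,k}\|_1\le2$, the right side of (8) has norm at most $2\sum_v(p_v-1)=2m$. Inequality (1) now gives the error bound.

If $l[\mathbf e_1]=0$, then $(\phi_l,H_l)=(\phi_0,H_0)$. In that case $x^l\equiv x^0$, and the right side of (8) vanishes. ∎

### A.9 Proof of Theorem 7.1

Let $\xi\in\mathbb R^n$. By (2), the continuous map $x\mapsto(\xi-R(x))\Lambda^{-1}$ has bounded image, so it maps a large closed ball into itself. Brouwer's theorem gives a fixed point, which satisfies $\Phi(x)=\xi$. Thus $\Phi$ is surjective.

Every integer unit cube is mapped by $\Phi$ onto a set $T_\phi+zM$. These sets therefore cover $\mathbb R^n$. Those with $\det B_\phi=0$ have measure zero, so the others cover a dense set. They are compact and form a locally finite family, so their union is closed and equals $\mathbb R^n$.

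Let $\nu(\xi)\ge1$ count the pairs $(\phi,z)$ with $\det B_\phi\ne0$ and $\xi\in T_\phi+zM$. The integral of $\nu$ over a fundamental cell of $\mathbb Z^nM$ is
$$\sum_\phi|\det B_\phi|=\Big|\sum_\phi\det B_\phi\Big|=|\det M| .$$
The first equality uses the sign assumption, and the second uses multilinearity. The result is the volume of the cell, so $\nu=1$ almost everywhere. Two overlapping interiors would give $\nu\ge2$ on a nonempty open set, which is impossible. ∎

### A.10 Proof of Corollary 7.2

Split row $i$ of $M$ into its nonzero terms $M_{ij}\mathbf e_j$, in increasing order of $j$. A selection has nonzero determinant exactly when it uses each column once, that is, when it is a perfect matching $\pi$. Its determinant is then the term of $\pi$ in $\det M$. These terms have one sign and there is at least one, so $M$ is nonsingular and Theorem 7.1 applies.

The tile of $\pi$ is
$$\sum_i\sum_{j<\pi(i)}M_{ij}\mathbf e_j+\sum_i[0,1]\,M_{i,\pi(i)}\mathbf e_{\pi(i)} .$$
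This is the unit cube $c(\pi)+[0,1]^n$, where $c(\pi)$ is the integer vector in the statement. In a tiling of $\mathbb R^n$ by integer unit cubes, each such cube occurs exactly once. Hence every vector of $\mathbb Z^n$ has a unique representation as $c(\pi)+zM$ with $z\in\mathbb Z^n$. This is the claimed bijection. ∎
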